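# One inhibitory neuron or N? Inhibited maximum-entropy models and their Glauber dynamics: inequivalence, oscillations and chaos at the threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rostami, Porta Mana and Helias added one inhibitory threshold neuron to a symmetric Glauber network in order to remove the second mode of pairwise maximum-entropy models. They proved detailed balance for a variant with N inhibitory neurons, and regarded the two dynamics as nearly the same for large N. We ask whether they are. We treat mean-field networks with finitely many cell types that are *pinned*, meaning that inhibition holds their activity at the threshold. For such networks the answer is no.

1. If the maximum-entropy model has finitely many modes, none giving all types the same rate, the two stationary distributions become mutually singular.
2. With one inhibitory neuron, the large-N limit can have a periodic orbit with three cell types, but not with two.
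3. For every rational threshold and every nonzero inhibitory strength, every smooth flow on a closed manifold occurs as an attractor of some pinned symmetric network, up to an arbitrarily small C¹ error and a rescaling of time. The stationary stochastic network follows this attractor with probability 1 − e^{−cN}.

Thus one instantaneous, uniformly coupled inhibitory neuron can sustain macroscopic chaos, whereas the stationary N-neuron variant is macroscopically motionless on the same time scale.

## Author summary

Symmetric networks relax to equilibrium. One would expect a fast inhibitory cell that treats all neurons alike merely to add a penalty to their energy. When the cell flickers on and off, however, the neurons average two responses instead of responding to an average input. We show that this difference is enough to let a suitably designed symmetric network imitate any smooth flow on a closed manifold.

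## 1 Introduction

Maximum-entropy models fitted to weak positive correlations in large populations tend to predict a spurious second mode of activity [1,2]. Rostami, Porta Mana and Helias [1] proposed to suppress it with one extra neuron, which inhibits all the others whenever their average activity reaches a threshold. They associated an *inhibited maximum-entropy model* with this circuit.

Their Materials and Methods section contains two versions of the circuit. The first has a single inhibitory neuron. In the second, each of the N units has its own inhibitory neuron, which monitors the other N − 1 units. Detailed balance is proved for the second version, with a remark that the versions are close for large N. The remark is plausible, since the inputs to the inhibitory neurons differ by at most one spike.

We ask what the first version actually does. Is it an equilibrium system in the large-N limit? If not, what restrictions does the symmetry of its couplings impose? Our main result is that, up to approximation and time scale, symmetry excludes no smooth flow on a closed manifold.

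The usual rate equations of symmetric networks have Lyapunov functions [3,4]. Known routes to oscillation use delays [5], a feedback variable with its own dynamics [6], or asymmetric couplings between macroscopic populations [7]. The universality theorems closest to ours allow general asymmetric couplings [8,9], or a feedback function designed for the target system [10]. Here the feedback is a fixed step function of the spike count, with no delay and the same weight on every neuron. Only the symmetric couplings, the biases and the sizes of the cell types are free. Our conclusion also covers the stationary distribution of the stochastic network, in addition to its deterministic limit. We know of no earlier result of this kind for such a circuit.

Several ideas in the proofs are borrowed. Sliding motion is due to Filippov [11], and its appearance as a limit of Markov chains is known [12]. The reduction of a flow to a linear system with scalar feedback is standard in control theory and was applied to neural circuits in [10]; we obtain it from Takens' theorem [13]. Realizing vector fields on persistent invariant manifolds is the method of [9]. We also use tuned neural integrators [14], Fourier representations by sigmoids [15], and a comparison of entrance and exit probabilities in the manner of Freidlin and Wentzell [16].

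We first explain why the threshold matters and derive the large-N limit. We then state the inequivalence and universality theorems, and give a way of restoring detailed balance. The proofs are in Materials and Methods.

## 2 Results

### 2.1 Preliminaries: the inhibited model and its two Glauber dynamics

Let s ∈ {0,1}^N and S = Σᵢ sᵢ. Fix a rational threshold θ ∈ (0,1) and an inhibitory coupling Λ_I = −γ with 0 < γ < ∞. The inhibited model of [1] is

$$
P_{\rm i}(s)\propto\exp\Big[\sum_i\mu_is_i+\sum_{i<j}\Lambda_{ij}s_is_j-\gamma\,(S-N\theta)_+\Big],
$$

with Λ symmetric. Write σ(h) = 1/(1 + e^{−h}). At each step, a uniformly chosen neuron i is set to 1 with probability

$$
\sigma\Big(\mu_i+\sum_{j\ne i}\Lambda_{ij}s_j-\gamma I\Big),
$$

and to 0 otherwise. There are two choices of I:

- **Shared dynamics** (one inhibitory neuron): I = 1{S ≥ Nθ}.
- **Private dynamics** (N inhibitory neurons): I = 1{S − sᵢ ≥ Nθ}.

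We take Nθ to be an integer. The rules then differ only when S = Nθ and the chosen neuron is active. Both chains are irreducible, and the private one is reversible with respect to P_i. The algorithm in [1] updates the shared neuron with a lag of one step. Our proofs also apply to that version.

A *network* will mean a family indexed by N, with a fixed number K of cell types. Type a contains Nw_a neurons with bias μ_a. The weights w_a are positive rationals summing to 1, and N runs through values that make all counts integers. Distinct neurons of types a and b have coupling J_ab/N, with J symmetric.

Let x_a be the active fraction of type a, and put

$$
\bar x=\sum_aw_ax_a,\qquad h_a(x)=\mu_a+\sum_bJ_{ab}w_bx_b,\qquad \Pi=\{x\in[0,1]^K:\bar x=\theta\}.
$$

Time is measured in sweeps: x^N(t) is the state after ⌊Nt⌋ steps. Distances between activity vectors are in the maximum norm.

Let H be the binary entropy in nats. By Stirling's formula, P_i concentrates near the global maximizers of

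$$
\mathcal F(x)=\sum_aw_a[H(x_a)+\mu_ax_a]+\tfrac12\sum_{a,b}J_{ab}w_aw_bx_ax_b-\gamma(\bar x-\theta)_+ .
$$

We call these maximizers the *modes*.

### 2.2 The problem: inequivalence at the threshold

#### 2.2.1 Why the threshold matters

The two dynamics coincide until the activity reaches θ, so one might hope that a high threshold makes the distinction irrelevant. But fitting the model can itself put a mode there.

**Proposition 1.** *Let 0 < m < θ ≤ 1/2 and 0 < c̄ < m(θ − m). There is a finite γ₀ such that the following holds for each γ > γ₀. Fit P_i to the constraints E sᵢ = m and E sᵢsⱼ = m² + c̄ for i ≠ j. As N → ∞, the law of S/N converges to a law on the two points m − c̄/(θ − m) and θ. The weight at θ is c̄/[c̄ + (θ − m)²].*

For the values in [1], namely m = 0.0499, c̄ = 0.000135 and θ = 0.3, the proof gives γ₀ < 10. Their choice γ = 25 therefore qualifies. In the limit, the mode at the threshold has probability about 0.002 and supplies about 99.8% of the variance.

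#### 2.2.2 The large-N limit

To isolate the behaviour at the threshold, we call a network **pinned** if

$$
\sum_aw_a\sigma(h_a(x)-\gamma)<\theta<\sum_aw_a\sigma(h_a(x))\qquad\text{for all }x\in[0,1]^K. \tag{1}
$$

Define

$$
\delta(h)=\sigma(h)-\sigma(h-\gamma),\qquad r(h,u)=(1-u)\,\sigma(h)+u\,\sigma(h-\gamma).
$$

Consider the equation

$$
\dot x_a=-x_a+r(h_a(x),u), \tag{2}
$$

where u = 0 if x̄ < θ and u = 1 if x̄ > θ. On Π, let u ∈ (0,1) be the unique solution of

$$
\sum_aw_a\,r(h_a(x),u)=\theta . \tag{3}
$$

Thus u is the fraction of time for which the inhibitory neuron is active. By (1), every trajectory reaches Π within a common time t₀. It then follows a smooth equation on Π. We write φ_t for the resulting semiflow on [0,1]^K.

**Lemma 1.** *For a pinned network, φ_t(x) is continuous in (t,x). For all T, η > 0 there is c > 0 such that, for large N and every initial state, the shared dynamics satisfies*

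$$
\Pr\Big(\sup_{t\le T}|x^N(t)-\varphi_t(x^N(0))|>\eta\Big)\le e^{-cN}.
$$

#### 2.2.3 Subtractive and divisive inhibition

**Theorem 1.** *Suppose a pinned network has finitely many modes, and (θ,…,θ) is not one of them. Then the total-variation distance between P_i and the stationary distribution of the shared dynamics tends to 1.*

The maximum-entropy model meets the threshold by subtracting a common constant from all fields. The shared neuron instead mixes two response curves. For large γ it approximately multiplies all rates by a common factor.

For example, take θ = 0.3, γ = 25 and J = 0, with two equally large types whose uninhibited rates are 0.3 and 0.9. The limiting rates are approximately (0.054, 0.546) under P_i and (0.150, 0.450) under the shared dynamics.

### 2.3 What one inhibitory neuron can do

In stationarity, the private dynamics has no macroscopic motion over o(N) sweeps. For a reversible chain, the mean squared change of an observable over k steps is at most k times its value over one step. This follows from the spectral theorem and the inequality 1 − z^k ≤ k(1 − z) on [−1,1]. Hence

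$$
\mathrm E\,[x_a^N(t)-x_a^N(0)]^2\le \frac{t}{Nw_a}\qquad\text{(private dynamics).} \tag{4}
$$

The shared dynamics can behave very differently.

**Proposition 2.** *In a pinned network with at most two types, φ has no nonconstant periodic orbit. For every θ and γ as above, some pinned network with three types has one.*

Our main result allows more types.

**Theorem 2 (universality).** *Fix a rational θ ∈ (0,1) and γ > 0. Let M be a compact smooth manifold without boundary, of positive dimension. Let X be a smooth vector field on M, let ψ: M → (0,1) be smooth, and let ε > 0.*

*There exist a pinned network with symmetric couplings, a time scale τ > 0, a continuous injection ι: M → Π, and a C¹ vector field X̃ on M with ‖X̃ − X‖_{C¹} < ε, such that the following hold. Here Φ denotes the flow of X̃.*

*(a) The set ι(M) attracts a neighbourhood of itself, and φ_t(ι(q)) = ι(Φ_{t/τ}q). The activity of type 1 satisfies |ι₁(q) − ψ(q)| < ε for all q ∈ M.*

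*(b) Start the shared dynamics from its stationary distribution. For all T, η > 0 there is c > 0 such that, for large N, with probability at least 1 − e^{−cN} some q ∈ M satisfies*

$$
\sup_{t\le T}\big|x^N(t)-\iota(\Phi_{t/\tau}q)\big|\le\eta .
$$

The number of types and the time scale depend on the target, but not on N.

The construction uses a distribution of biases with a small ripple of period γ. Switching the inhibitory neuron on shifts every field by exactly one period, so the ripple's contribution to the response is independent of u. The ripple has an amplitude and a phase, which let us encode two independent functions of the network state. One acts as a potential. The other controls u, and so supplies a force that need not be a gradient. One such force turns out to be enough.

**Corollary.** *Fix θ and γ as in Theorem 2.*

*(i) There is a pinned symmetric network whose stationary shared dynamics follows, in the sense of (b), a chaotic flow: an Anosov flow of positive topological entropy.*

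*(ii) Let Q be any probability law on [0,1], and let ε > 0. There are a pinned symmetric network, a time T independent of N, and a law Q̃ within Wasserstein-1 distance ε of Q with the following property. Under the stationary shared dynamics, the law of x₁^N converges to Q̃. The histogram of x₁^N over T sweeps also converges to Q̃, weakly in probability.*

A recorded cell type can therefore approximate any prescribed distribution of population activity, and explore it in a number of sweeps independent of N. By (4), the private dynamics needs at least order N sweeps to explore a limiting distribution of positive variance.

### 2.4 Restoring detailed balance

One inhibitory neuron can sample P_i exactly if it acts as a Metropolis filter. Propose the ordinary, uninhibited Glauber update. If it would activate a silent neuron while S ≥ Nθ, accept it with probability e^{−γ}. Accept all other proposals.

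For a state s with sᵢ = 0, the ratio of the probability of activating i to that of the reverse move is

$$
\exp\Big[\mu_i+\sum_{j\ne i}\Lambda_{ij}s_j-\gamma\,1\{S\ge N\theta\}\Big].
$$

This equals the corresponding ratio of values of P_i, so detailed balance holds for every N.

## 3 Discussion

### 3.1 Summary

A change of one spike in the input to the inhibitory neuron separates a reversible sampler from a dynamically universal system. For fitting P_i in a regime that reaches the threshold, the private dynamics or the filter of §2.4 is the safe choice. For generating large collective fluctuations, the shared neuron can do more than its maximum-entropy description suggests.

### 3.2 Scope

Proposition 1 only motivates the study of the threshold. Its fitted models need not satisfy (1), and we make no claim about the simulations with 159 neurons in [1].

The networks in Theorem 2 are finely tuned, with many types and a long time scale. We do not claim that they are typical. Proposition 2 shows that periodic orbits need only three types, but does not assert that those orbits are stable.

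The attractor does not require negative couplings. Adding a constant C to every J_ab and subtracting Cθ from every bias leaves (2) unchanged on Π, and preserves the inequalities (1) near Π. The same local attractor therefore occurs with purely excitatory symmetric couplings and one inhibitory neuron. Other attractors may then appear, so we do not claim part (b) for this variant.

## 4 Materials and Methods

### 4.1 Proof of Proposition 1

Put p₀ = m − c̄/(θ − m), which lies in (0,m). Let Z have the stated law on {p₀, θ}. It has mean m and variance c̄.

Let G be the quadratic polynomial that agrees with H at p₀ and θ and satisfies G′(p₀) = H′(p₀). For p ∈ [0,θ], the interpolation remainder is

$$
H(p)-G(p)=\tfrac16H'''(\zeta)(p-p_0)^2(p-\theta)\quad\text{for some }\zeta\in(0,\theta).
$$

Moreover H‴ > 0 on (0,1/2). Set γ₀ = sup_{θ≤p<1}(H − G)′(p), which is finite. For γ > γ₀, the continuous function

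$$
\Delta(p)=G(p)-H(p)+\gamma(p-\theta)_+
$$

is nonnegative on [0,1] and vanishes only at p₀ and θ.

Neurons that are independent with rate Z, given Z, satisfy the constraints, and their law has full support. The fitted model therefore exists. It maximizes

$$
\mathrm{entropy}-\gamma\,\mathrm E(S-N\theta)_+
$$

subject to the constraints. The conditionally independent law achieves at least N E H(Z) − O(√N), which equals N E G(Z) − O(√N).

The entropy of any law is at most N E H(S/N) + ln(N + 1). The constraints also give E G(S/N) = E G(Z) + O(1/N). Hence E Δ(S/N) = O(N^{−1/2}) under the fitted model. Every limit law is supported on {p₀, θ}, and its mean determines the weights. ∎

### 4.2 Proof of Lemma 1

The conditional mean of one increment of x_a is

$$
N^{-1}[-x_a+r(h_a(x),I)]+O(N^{-2}).
$$

The error comes from the absence of self-coupling. Thus

$$
x^N_a(t)=x^N_a(0)+\int_0^t[-x^N_a+r(h_a(x^N),I)]\,dt'+e_a(t), \tag{5}
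$$

where e is a martingale with increments O(1/N), plus an error O(1/N). By Azuma's maximal inequality, for each ζ > 0 we have sup_{t≤T}|e(t)| ≤ ζ except with exponentially small probability. This holds uniformly in the initial state. For large N we also have I = 1 when x̄ > θ + ζ, and I = 0 when x̄ < θ − ζ.

Take any sequence of paths with these properties and with ζ → 0. Along a subsequence, the paths converge uniformly by Arzelà–Ascoli, and the functions I converge weak-* to some u with values in [0,1]. Since r is affine in its second argument, the limit solves (2) almost everywhere. It has u = 0 below the threshold and u = 1 above it.

By (1), x̄ moves towards θ at a speed bounded away from zero whenever x̄ ≠ θ. The limit therefore cannot leave Π after reaching it. On Π, the identity dx̄/dt = 0 forces (3) almost everywhere. So the limit is the trajectory of φ from its initial point.

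Applied to exact trajectories with converging initial points, this argument proves the continuity of φ. Applied to (5), it shows by contradiction that, for small enough ζ, every such path stays within η of φ_t(x^N(0)). ∎

In particular, every weak limit of the stationary laws of x^N is invariant under φ.

### 4.3 Proof of Theorem 1

A mode lies in the interior of the cube, because H has infinite slope at 0 and 1. Varying 𝓕 at fixed x̄ shows that, at a mode, logit x_a − h_a(x) is independent of a.

A rest point of φ lies on Π and satisfies x_a = r(h_a,u) with 0 < u < 1. With k = e^{−γ}, direct calculation gives

$$
\operatorname{logit}r(h,u)-h=\ln\frac{1-u+uk+ke^h}{1+[u+(1-u)k]e^h}.
$$

This is strictly decreasing in h, since

$$
k-(1-u+uk)\,[u+(1-u)k]=-u(1-u)(1-k)^2<0 .
$$

If a mode is a rest point, all its fields h_a are therefore equal, and so all its coordinates equal θ. Under our assumptions, no mode is a rest point.

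An invariant probability measure has atoms only at rest points. Indeed, every point on the forward orbit of an atom carries at least as much mass as that atom. The orbit is then finite and, by continuity, constant.

Along any subsequence on which the stationary laws of the shared dynamics converge, the limit thus gives zero mass to the finite set of modes. Small closed neighbourhoods of this set have arbitrarily small limiting upper probability under the shared dynamics. Their probability under P_i tends to 1. ∎

### 4.4 A way to ensure pinning

Both remaining constructions use an uncoupled type 0 of weight 1 − w. Choose its bias so that r(μ₀,½) = θ, and put κ = (1 − w)δ(μ₀). Take w > 0 rational and small enough that w < κ/2.

Type 0 contributes (1 − w)θ − κ(u − ½) to the left side of (3). The other types together contribute a number in [0,w]. Setting u = 0 and u = 1 shows that (1) holds, whatever the biases and couplings of the other types.

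### 4.5 Proof of Proposition 2

With at most two types, Π has dimension at most one, which excludes nonconstant periodic orbits.

For the second claim, add to type 0 two types of weight w/2. The ratio δ(h)/∂_h r(h,½) is not constant: it tends to 2 tanh(γ/2) as h → −∞, and equals 2 sinh(γ/2) at h = γ/2. Choose fields h₁ and h₂ at which it takes different values.

Let u\* solve (3) for these fields, with h₀ = μ₀. Then u\* → ½ as w → 0. For any symmetric 2×2 matrix J, choose the two biases so that the fields at x\*_a = r(h_a,u\*) are h₁ and h₂. This makes x\* a rest point.

In the coordinates (x₁,x₂) on Π, the Jacobian at x\* is −Id + (w/2)GJ, where

$$
G_{ab}=d_a1_{a=b}-\frac{w}{2}\,\frac{\delta(h_a)\,d_b}{\sum_{c}w_c\,\delta(h_c)},\qquad d_a=\partial_hr(h_a,u^*).
$$

For small w, the matrix G is invertible and nonsymmetric, and (G⁻¹)₁₁ ≠ 0.

The matrices GJ with J symmetric form the kernel of the linear functional

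$$
\ell(A)=(G^{-1}A)_{12}-(G^{-1}A)_{21}.
$$

We have ℓ(Id) ≠ 0. Also, ℓ takes the value (G⁻¹)₁₁ on the matrix unit E₁₂, so it does not vanish on all traceless matrices. It is therefore nonzero somewhere on the open set of traceless matrices with positive determinant. Rescaling gives such a matrix A₀ with ℓ(Id + A₀) = 0.

Choose a symmetric J₀ with (w/2)GJ₀ = Id + A₀. For J = zJ₀, the Jacobian has eigenvalues z − 1 ± iz√(det A₀). They cross the imaginary axis transversally at z = 1. Hopf's bifurcation theorem gives a nonconstant periodic orbit for some z near or equal to 1. ∎

### 4.6 Proof of Theorem 2

We use two published theorems.

**Takens [13, Theorem 3].** On a compact d-dimensional manifold, for a generic pair of a vector field X and a function g of class C^{2d+1}, the map (g, Xg, …, X^{2d}g) is an embedding into ℝ^{2d+1}. Since this condition is open, the pair can be taken smooth.

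**Fenichel; Hirsch, Pugh and Shub [17,18].** Let M be a compact invariant submanifold, without boundary, of a C¹ vector field F. Suppose M is *normally attracting*: the linearized flow contracts normal directions exponentially, at a rate exceeding every tangential contraction rate. Then M has a neighbourhood with the following property. For every F̃ sufficiently C¹-close to F, the largest F̃-invariant subset of that neighbourhood is a C¹ manifold M̃. Moreover, M̃ → M in C¹ as F̃ → F.

#### Step 1. A gradient and one scalar feedback suffice

Define g by r(g,½) = ψ. Let d = dim M and n = 2d + 1. After an arbitrarily small change of X and g, which we absorb into ε, Takens' map is an embedding. Regard X as a differential operator and set

$$
y_k=\prod_{j\ne k}(X+j)\,g\quad(1\le k\le n),\qquad U_0=\prod_{j=1}^n(X+j)\,g ,
$$

where j ranges over 1,…,n. The polynomials ∏_{j≠k}(z + j) form a basis of the polynomials of degree less than n. Hence y is also an embedding, and g = ξ\*·y for some ξ\* ∈ ℝⁿ. Moreover,

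$$
Xy_k=-ky_k+U_0 .
$$

Identify M with its image and extend U₀ smoothly to ℝⁿ. With **1** = (1,…,1) and V₀ = −½Σ k y_k², we have

$$
X=\nabla V_0+U_0\mathbf 1\quad\text{on }M. \tag{6}
$$

#### Step 2. A global extension

Write dist for the distance to M. We construct a vector field

$$
F(y)=-\lambda y+\nabla V(y)+U(y)\mathbf 1,\qquad \lambda>0,\quad U,V\in C_c^\infty(\mathbb R^n), \tag{7}
$$

a closed tube 𝒯 around M, and a larger ball B = {|y| ≤ R}, with these properties:

- **(F1)** F = X on M, and M is normally attracting.
- **(F2)** F·∇dist < 0 on 𝒯 ∖ M.
- **(F3)** div F > 0 on B ∖ int 𝒯.
- **(F4)** y·F(y) ≤ −c|y|² for |y| ≥ R, for some c > 0.

Take ρ small and R₁ large. The smooth domain Ω = {|y| < R₁, dist > ρ} is connected, since M has codimension at least two. Let Θ₀ be harmonic on Ω, with value 0 on the inner boundary and 1 on the outer boundary.

By Hopf's boundary lemma, Θ₀ has positive derivative along ∇dist on a collar ρ ≤ dist ≤ ρ′. It also has positive radial derivative on a disjoint collar R ≤ |y| ≤ R₁. For small ε₀ > 0, the function Θ₁ = Θ₀ − ε₀|y|² keeps these properties and has strictly negative Laplacian.

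Use monotone cutoffs to join Θ₁ to dist² − C across the inner collar, and to |y|²/2 + C across the outer collar. For large C, the terms containing derivatives of the cutoffs contribute nonnegatively to the two directional derivatives. We obtain a smooth function Θ on ℝⁿ such that:

- Θ = dist² − C where dist ≤ ρ;
- Θ = Θ₁ between the collars;
- Θ = |y|²/2 + C where |y| ≥ R₁;
- both directional derivatives remain positive on their collars.

Let 𝒯 = {dist ≤ ρ′}. Let χ be a smooth cutoff, equal to 1 near M and supported in {dist < ρ}. Set

$$
F=-\lambda\nabla\Theta+F_1,\qquad F_1=\nabla(\chi V_0)+\chi U_0\mathbf 1 .
$$

This field has the form (7) and satisfies (F3) and (F4).

By (6), F₁ equals X on M and so is tangent to M. Hence |F₁·∇dist| ≤ C₁ dist, with C₁ independent of λ. It follows that

$$
F\cdot\nabla\mathrm{dist}\le-(2\lambda-C_1)\,\mathrm{dist}\qquad\text{for }0<\mathrm{dist}\le\rho .
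$$

The flow on M does not depend on λ. Taking λ large gives (F1) and (F2).

#### Step 3. Realization by a symmetric network

Take type 0 as in §4.4. Give each other type a label (β_a, ξ_a) ∈ ℝ × ℝⁿ. For a vector y⁰ to be chosen below, set

$$
J_{ab}=\xi_a\cdot\xi_b,\qquad \mu_a=\beta_a-\xi_a\cdot y^0,\qquad y(x)=\sum_{a\ge1}w_a\xi_ax_a-y^0 .
$$

Then h_a = β_a + ξ_a·y. Let ν be the measure with mass w_a at (β_a, ξ_a) for each a ≥ 1. On Π, equations (2) and (3) give a closed system for y:

$$
\dot y=-y-y^0+\int\xi\,r(\beta+\xi\cdot y,u)\,d\nu, \tag{8}
$$

$$
\kappa(u-\tfrac12)=\int r(\beta+\xi\cdot y,u)\,d\nu-w\theta . \tag{9}
$$

These equations make sense for any compactly supported positive measure ν of mass w. Equation (9) then defines a smooth function u: ℝⁿ → (0,1). We first choose a measure with a density, and discretize it afterwards.

**The measure.** Let L be a large integer multiple of γ. Put

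$$
\omega=\frac{2\pi}{\gamma},\qquad \alpha=L^{-n},\qquad f=\frac{\gamma w}{\kappa L+\gamma w},\qquad \tau=\frac{L}{w\alpha f}.
$$

Let 𝓘 be the interval of length L with right endpoint θL + γ/2. Let 𝓔 ⊂ ℝⁿ be the ellipsoid whose uniform law has mean −**1** and covariance

$$
\frac Lw\Big(1-\frac\lambda\tau\Big)\mathrm{Id}-(1-f)\,\mathbf 1\mathbf 1^{\mathsf T}. \tag{10}
$$

Its semiaxes have order √L, so p = 1/vol 𝓔 has order L^{−n/2}. Write ⟨·⟩ for the uniform average over 𝓔.

By Fourier inversion, there is a Schwartz function A with

$$
\alpha\,[U(y)+i\omega fV(y)]=\int_{\mathbb R^n}A(\xi)\,e^{i\omega\xi\cdot y}\,d\xi . \tag{11}
$$

The functions A/α are bounded in Schwartz space, uniformly in L. Put

$$
k_\omega=\int_{\mathbb R}\sigma'(t)e^{-i\omega t}dt=\frac{\pi\omega}{\sinh\pi\omega}>0,\qquad
\varrho(\beta,\xi)=p+\operatorname{Re}\Big[\frac{i\omega A(\xi)}{k_\omega}\,e^{-i\omega\beta}\Big].
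$$

Since α = o(p), we have 0 ≤ ϱ ≤ 2p for large L. Define

$$
d\nu=\frac wL\,\varrho\,d\beta\,d\xi\quad\text{on }\mathcal I\times\mathcal E .
$$

The interval 𝓘 contains a whole number of periods of the ripple, so ν has mass w.

**The response.** For ξ ∈ 𝓔 define

$$
W(\xi,t)=\int_{\mathcal I}\sigma(\beta+t)\,\varrho\,d\beta,\qquad
D(\xi,t)=\frac1p\int_0^t\!\int_{\mathbb R\setminus\mathcal I}\sigma'(\beta+t')\,\varrho\,d\beta\,dt'.
$$

Write ∂_t W as an integral over ℝ minus an integral over ℝ ∖ 𝓘. This gives

$$
\partial_tW=p+\operatorname{Re}[i\omega Ae^{i\omega t}]-p\,\partial_tD,
$$

and hence

$$
W(\xi,t)=W_0(\xi)+pt+\operatorname{Re}[A(\xi)e^{i\omega t}]-pD(\xi,t).
$$

Here W₀ = p(θL + O(1)), uniformly in ξ. To see this, set t = 0 and integrate the ripple term by parts.

Write O(L^{−∞}) for a quantity smaller than every negative power of L. Let c₁ = ½ min(θ, 1 − θ). The boundary term D has two properties:

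- **(D1)** D and ∂_t D are O(L^{−∞}), uniformly for |t| ≤ c₁L + γ. This holds because σ′ decays exponentially and ϱ ≤ 2p.
- **(D2)** t D(ξ,t) ≥ 0 for all t. This holds because ϱ ≥ 0.

Put D_u(ξ,t) = (1 − u)D(ξ,t) + uD(ξ,t − γ). Since e^{−iωγ} = 1,

$$
\int_{\mathcal I}r(\beta+t,u)\,\varrho\,d\beta=W_0+p\,(t-\gamma u)+\operatorname{Re}[Ae^{i\omega t}]-pD_u . \tag{12}
$$

The ripple term does not depend on u.

**The effective equation.** From now on, evaluate D_u at t = ξ·y. The ellipsoid 𝓔 contains a ball about the origin of radius of order √L. Equation (11) and its gradient therefore give

$$
\operatorname{Re}\int_{\mathcal E}Ae^{i\omega\xi\cdot y}d\xi=\alpha U+O(L^{-\infty}),\qquad
\operatorname{Re}\int_{\mathcal E}\xi Ae^{i\omega\xi\cdot y}d\xi=\alpha f\,\nabla V+O(L^{-\infty}).
$$

These errors are bounded in C¹(ℝⁿ).

Substitute (12) into (9) and solve for the terms linear in u − ½:

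$$
\gamma(u-\tfrac12)=f\,\big[c_0-\mathbf 1\cdot y+\alpha U-\langle D_u\rangle\big]+O(L^{-\infty}), \tag{13}
$$

where c₀ = O(1) is a constant.

Next substitute (12) and (13) into (8). Cancel the constant terms by choosing

$$
y^0=\frac wL\Big[\int_{\mathcal E}\xi\,W_0\,d\xi+\big(\tfrac\gamma2+fc_0\big)\mathbf 1\Big]=O(1).
$$

The result is

$$
\dot y=-y+\frac wL\Big[\big(\langle\xi\xi^{\mathsf T}\rangle-f\mathbf 1\mathbf 1^{\mathsf T}\big)y+\alpha f(\nabla V+U\mathbf 1)-\big\langle(\xi+f\mathbf 1)D_u\big\rangle\Big]+O(L^{-\infty}).
$$

By (10), the terms linear in y sum to −λy/τ. Since τ grows only polynomially in L,

$$
\tau\dot y=F_L(y):=F(y)-\frac1{\alpha f}\big\langle(\xi+f\mathbf 1)D_u\big\rangle+O(L^{-\infty}). \tag{14}
$$

**Control on B.** Here |ξ·y| = O(√L). Differentiating (9) gives |∇u| = O(√L). Thus (D1), (13) and (14) imply that F_L → F in C¹(B), and that u → ½ uniformly on B.

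**Control outside B.** Take a closed ball B′ = {|y| ≤ C₂√L}. For a large constant C₂, it contains B and all possible values of y(x), for every network with labels in 𝓘 × 𝓔. On B′ we have |f **1**·y| = O(L^{−1/2}).

If |ξ·y| > c₁L, then (D2) gives

$$
(\xi\cdot y+f\,\mathbf 1\cdot y)\,D_u\ge0 .
$$

If |ξ·y| ≤ c₁L, this product is O(L^{−∞}) by (D1). Therefore y·F_L ≤ y·F + O(L^{−∞}) on B′. By (F4), for large L,

$$
y\cdot F_L(y)<0\qquad\text{on }B'\setminus\operatorname{int}B .
$$

**Discretization.** Fix a large L, together with y⁰ and τ. Approximate ν weakly by finitely supported measures on 𝓘 × 𝓔, with rational weights and total mass w. We can require that the vectors ξ_a span ℝⁿ, and that type 1 has label (0, ξ\*).

The integrals in (8) and (9), and their first derivatives, converge uniformly on B′ × [0,1]. For any ε′ > 0 we thus obtain a pinned network with τẏ = F̃(y) on Π, where

$$
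\|\tilde F-F\|_{C^1(B)}<\varepsilon',\qquad \sup_B|u-\tfrac12|<\varepsilon',\qquad \tau>1/\varepsilon',\qquad y\cdot\tilde F<0\ \text{ on }B'\setminus\operatorname{int}B. \tag{15}
$$

#### Step 4. The attractor and its basin

Take ε′ small. By (F1) and the persistence theorem, F̃ has an invariant manifold M̃ that is C¹-close to M. Let j: M → M̃ be the inverse of the tubular projection π restricted to M̃. The vector field

$$
\tilde X(q)=d\pi_{j(q)}\tilde F(j(q))
$$

is C¹, and it tends to X in C¹ as ε′ → 0. The map j conjugates its flow Φ to the flow of F̃ on M̃.

By (F2), F̃ decreases dist at a uniform rate on the part of 𝒯 outside a fixed small neighbourhood of M. Hence 𝒯 and its interior are forward invariant. Every orbit that lies in 𝒯 for all positive and negative times stays in that small neighbourhood, and so lies in M̃.

*Almost every point of B′ eventually enters int 𝒯.* By (15), the ball B is forward invariant, and every orbit in B′ enters it. Let Y be the set of points of B whose forward orbits avoid int 𝒯. This set is compact and forward invariant. By (F3), div F̃ is bounded below by a positive constant on Y. The flow thus expands the volume of Y while mapping Y into itself, so vol Y = 0. Its preimages at integer times are also null, which proves the claim.

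We now return to the activities. Put **r**(y) = (r(h_a(y), u(y)))_a, which belongs to Π by (9). On Π, equation (2) reads ẋ = −x + **r**(y(x)). Define

$$
\iota(q)=\int_0^\infty e^{-t}\,\mathbf r\big(j(\Phi_{-t/\tau}q)\big)\,dt\ \in\Pi .
$$

The path ι(Φ_{t/τ}q) is the unique solution, bounded on all of ℝ, of

$$
\dot x=-x+\mathbf r\big(j(\Phi_{t/\tau}q)\big).
$$

Along this path, z = y(x) − j(Φ_{t/τ}q) is bounded and satisfies ż = −z, so z = 0. Therefore y∘ι = j. In particular, ι is a continuous injection and φ_t∘ι = ι∘Φ_{t/τ}.

We have h₁ = ξ\*·y, which equals g on M. As ε′ → 0, the map j tends to the inclusion, u tends to ½ and τ tends to infinity. So ι₁ tends uniformly to r(g,½), and |ι₁ − ψ| < ε for small ε′.

The set 𝒦 = {x ∈ Π : y(x) ∈ 𝒯} is compact and forward invariant. An orbit that lies in 𝒦 for all times projects into M̃, and by uniqueness of bounded solutions it lies in ι(M). Hence φ_t(𝒦) decreases to ι(M).

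Define

$$
\mathcal B=\{x\in[0,1]^K:\ y(\varphi_tx)\in\operatorname{int}\mathcal T\ \text{for some }t\ge t_0\}.
$$

This set is open in the cube and contains ι(M). Its compact subsets enter 𝒦 in bounded time, so they are attracted uniformly to ι(M). This proves (a).

Finally, 𝓑 ∩ Π is dense in Π. Indeed, y maps the affine hull of Π onto ℝⁿ, because the ξ_a span ℝⁿ and x₀ can be adjusted to meet the constraint. The exceptional null set in B′ therefore has a null preimage in Π.

#### Step 5. The stationary process

Let 𝒩 ⊂ 𝓑 be an arbitrarily small compact neighbourhood of ι(M) in the cube. We show that its complement has exponentially small stationary probability.

**Leaving 𝒩 is exponentially unlikely.** Choose an integer t₁ ≥ 1 with φ_{t₁}(𝒩) ⊂ int 𝒩. By Lemma 1, there is c₂ > 0 such that, from every state with x ∈ 𝒩,

$$
\Pr\big(x^N(t_1)\notin\mathcal N\big)\le e^{-c_2N}. \tag{16}
$$

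**Entering 𝒩 has arbitrarily small exponential cost.** The fields are bounded. There is therefore η₀ > 0 such that all update probabilities, and all values r(h_a(x),u), lie in [2η₀, 1 − 2η₀]. At a fixed integer time t₂ ≥ max(t₀,1), every trajectory of φ lies in Π ∩ [η₀, 1 − η₀]^K.

Fix 0 < ζ < η₀/8, and choose a finite ζ-dense subset 𝒵 of Π inside 𝓑. From any initial state, with probability at least ½, the chain is within ζ of the deterministic trajectory at time t₂. It is then within 2ζ of 𝒵.

At most 3ζN consecutive flips, each with prescribed type and direction, bring the chain within O(1/N) of a point of 𝒵. During these flips all activities remain in [η₀/2, 1 − η₀/2]. Each prescribed flip therefore has probability at least

$$
p_*=\eta_0^2\min_aw_a ,
$$

which is independent of ζ and N.

The finite set 𝒵 is attracted to ι(M). Applying Lemma 1 again, we find an integer m, depending on ζ but not on N, such that from every state

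$$
\Pr\big(x^N(mt_1)\in\mathcal N\big)\ge\tfrac14\,p_*^{3\zeta N}. \tag{17}
$$

**Balance.** In stationarity, the probability of being outside 𝒩 at time 0 and inside it at time mt₁ equals the probability of being inside at time 0 and outside at time mt₁. Using (17) for the first event, and (16) with a union bound for the second, gives

$$
\Pr\big(x^N(0)\notin\mathcal N\big)\le4m\,p_*^{-3\zeta N}e^{-c_2N}.
$$

Choose ζ so that 3ζ ln(1/p_*) < c₂/2. The right side is then exponentially small.

Given T and η, take 𝒩 so small that every trajectory of φ starting in 𝒩 stays within η/2 of a trajectory on ι(M) until time T. This is possible by uniform continuity of φ. A final application of Lemma 1 proves (b). ∎

### 4.7 Proof of the Corollary

For (i), let X be the suspension of a hyperbolic automorphism of the two-torus. Every sufficiently C¹-close flow is Anosov and orbit equivalent to it, and has positive topological entropy [19]. Apply Theorem 2.

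For (ii), take M = ℝ/ℤ and the unit vector field X. Approximate the quantile function of Q in L¹ by a smooth periodic function ψ with values in (0,1). Apply Theorem 2 with a small error.

The field X̃ has no zeros. Its unique invariant probability has density proportional to 1/X̃, which is uniformly close to 1. Let Q̃ be the image of this probability under ι₁. It can be made arbitrarily close to Q in Wasserstein-1 distance.

Every limit of the stationary laws is invariant under φ and, by (b), is supported on ι(M). Hence the law of x₁^N converges to Q̃. Let T be τ times the period of X̃. Over time T, every trajectory on ι(M) gives x₁ exactly the histogram Q̃. Part (b) then gives the convergence of the empirical histogram. ∎
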